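# The Decision Problem for Uniform Equivalence in Answer-Set Programming: Four Degrees for the Prefix Classes of Finite First-Order Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of first-order theories under answer-set semantics is provable equivalence in the quantified logic of Here-and-There. Uniform equivalence over arbitrary domains has a characterization by countermodels, but no comparable calculus. We determine its degree of unsolvability for every class of finite function-free theories that is defined by restricting the quantifier prefix of each sentence. Exactly four cases occur: the problem is decidable, $\Sigma^0_1$-complete, $\Pi^1_1$-complete, or equivalent to validity in full second-order logic. The last case is reached with the prefix $\forall\exists$, for which strong equivalence is decidable. In particular, there are two such theories that are uniformly equivalent if and only if the continuum hypothesis holds. For finite function-free disjunctive programs over arbitrary domains, the problem is decidable with two variables per rule and $\Pi^1_1$-complete with three. The decidable prefix classes are exactly those for which finite domains suffice, and exactly those for which total and maximal non-total models characterize uniform equivalence. We also give the corresponding classifications for answer-set equivalence without function symbols and for uniform equivalence with them.

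**Keywords:** answer-set programming, uniform equivalence, equilibrium logic, classical decision problem, second-order logic.

## 1 Introduction

Answer-Set Programming (ASP) began as a semantics for logic programs with negation over Herbrand domains (Gelfond and Lifschitz 1991). It now covers arbitrary first-order theories and arbitrary domains (Ferraris et al. 2007; Pearce and Valverde 2008). In this setting, answer sets are certain minimal models in the quantified logic of Here-and-There (QHT).

Two theories are *strongly equivalent* if they have the same answer sets whichever theory is added to both. They are *uniformly equivalent* if this holds whichever facts are added (Sagiv 1988; Eiter and Fink 2003). The first notion concerns the replacement of a part of a program, and the second concerns programs that are run on varying data. Strong equivalence is equivalence in QHT, and so it has a complete calculus (Lifschitz et al. 2007).

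For finite propositional programs, uniform equivalence is determined by the total and the maximal non-total models. This fails for infinite programs, whose non-total models may form chains without a maximal element (Eiter et al. 2007b). Fink (2011) replaced maximality by a closure condition on countermodels, and obtained a characterization for first-order theories over any domain. He ended by asking whether an extension of intuitionistic logic that describes countermodels would be a better apparatus for uniform equivalence. His work raises two further questions: which domains have to be inspected, and for which finite theories is maximality still adequate? It is known that uniform equivalence of non-ground programs under finite sets of facts is undecidable (Eiter et al. 2005; 2007a), but this does not settle any of the three questions.

In this article, we determine when a complete calculus exists, which domains are needed, and when maximality is adequate. We do so for all prefix classes, in the manner of the classical decision problem (Börger et al. 1997). A theory is a finite set of prenex sentences, and a class is given by the prefixes that its sentences may have. For function-free theories the outcome is given by the first applicable line of the following table.

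| The allowed prefixes include | Uniform equivalence is | Domains needed to separate theories |
|---|---|---|
| $\forall\exists$ | equivalent to second-order validity | as large as for second-order logic |
| $\forall\forall\forall$, or both $\exists$ and $\forall\forall$ | $\Pi^1_1$-complete | countable |
| $\exists\forall$ | $\Sigma^0_1$-complete | countable |
| none of the above | decidable | finite, with a computable bound |

The contributions are the following.

- We prove this classification (Theorem 1). It shows exactly which of the classes admit an effective complete calculus. None exists for programs with three variables per rule, and for the prefix $\forall\exists$ equivalence can depend on the continuum hypothesis.
- As part of it, we prove decidability for finite function-free programs with two variables per rule. Disjunction, recursion, negation, equality, and constants are unrestricted.
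- We show that maximal models characterize uniform equivalence exactly in the decidable classes (Theorem 2).
- We classify answer-set equivalence of function-free theories (Theorem 3) and uniform equivalence with function symbols (Theorem 4). With unrestricted prefixes, second-order hardness extends to every notion of relativized hyperequivalence that restricts a predicate of positive arity (Proposition 6).

Section 2 fixes the notions. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and the classification. Section 5 treats maximal models and logic programs, and Section 6 treats other equivalences and signatures. Related work is discussed in Section 7.

## 2 Preliminaries

### 2.1 Quantified Here-and-There

Formulas are built from atoms and equations with $\bot,\wedge,\vee,\to,\forall,\exists$, and $\neg\phi$ stands for $\phi\to\bot$. A *function-free* signature may contain constants. Predicates may have arity zero.

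A *QHT-interpretation* on a non-empty universe $\mathcal U$ is a triple $\langle I,J,K\rangle$. Here $I$ interprets the constants and function symbols, and $J\subseteq K$ are sets of atoms $p(e_1,\dots,e_n)$ with $e_i\in\mathcal U$. The pair $\langle I,K\rangle$ is a classical structure.

In $\langle I,J,K\rangle$, an atom holds if it is in $J$, and equality is identity. The symbols $\bot,\wedge,\vee,\forall,\exists$ have their classical clauses. An implication $\phi\to\psi$ holds if its classical clause is met and, in addition, $\langle I,K\rangle\models\phi\to\psi$. Every sentence that holds in $\langle I,J,K\rangle$ holds in $\langle I,K\rangle$, and $\neg\phi$ holds iff $\langle I,K\rangle\not\models\phi$. We also view $\langle I,J,K\rangle$ as a classical structure with two copies of each predicate. Satisfaction of a given sentence is then a first-order condition.

The interpretation is *total* if $J=K$. A classical model $\langle I,K\rangle$ of a theory $\Gamma$ is an *answer set* of $\Gamma$ if no $\langle I,J,K\rangle$ with $J\subsetneq K$ satisfies $\Gamma$.

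A sentence is *factual* if implication occurs in it only as negation. A factual sentence that holds in $\langle I,J,K\rangle$ holds in $\langle I,J',K\rangle$ whenever $J\subseteq J'\subseteq K$ (Fink 2011, Lemma 3).

### 2.2 Notions of Equivalence

Let $\Gamma_1,\Gamma_2$ be finite theories over a finite signature $\mathcal L$, and let $L$ be a set of predicates of $\mathcal L$. We write $J|_L$ for the atoms of $J$ with predicate in $L$.

**Definition 1.** A universe $\mathcal U$ *separates* $\Gamma_1$ and $\Gamma_2$ if $\Gamma_1\cup\Theta$ and $\Gamma_2\cup\Theta$ have different answer sets on $\mathcal U$ for some factual theory $\Theta$. The theory $\Theta$ may use new symbols, but no predicate of $\mathcal L$ outside $L$. We write $\Gamma_1\equiv_L\Gamma_2$ if no universe separates them.

*Uniform equivalence* is the case where $L$ contains all predicates of $\mathcal L$. The next notion is a form of the countermodel criterion of Fink (2011, Theorem 5) and of the witnesses of Woltran (2008).

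**Definition 2.** A *witness* for $(\Gamma_1,\Gamma_2)$ is a QHT-interpretation $\langle I,J,K\rangle$ of $\mathcal L$ such that

- (W1) $\langle I,K\rangle\models\Gamma_1$;
- (W2) either $\langle I,K\rangle\not\models\Gamma_2$, or $J\ne K$ and $\langle I,J,K\rangle\models\Gamma_2$;
- (W3) $\langle I,J',K\rangle\not\models\Gamma_1$ whenever $J|_L\subseteq J'\subsetneq K$.

**Lemma 1.** *A universe separates $\Gamma_1$ and $\Gamma_2$ iff it carries a witness for $(\Gamma_1,\Gamma_2)$ or for $(\Gamma_2,\Gamma_1)$.*

*Proof.* Given a witness, name all elements and let $\Theta$ be the set of facts $J|_L$. Then $\langle I,K\rangle$ is an answer set of $\Gamma_1\cup\Theta$ by (W1) and (W3). By (W2), it is not one of $\Gamma_2\cup\Theta$.

Conversely, let $\langle I,K\cup K^*\rangle$ be an answer set of $\Gamma_1\cup\Theta$ but not of $\Gamma_2\cup\Theta$, where starred sets contain the atoms with new predicates. If $\langle I,K\rangle\not\models\Gamma_2$, put $J=K$. Otherwise, take a non-total model $\langle I,J\cup J^*,K\cup K^*\rangle$ of $\Gamma_2\cup\Theta$. Here $J\neq K$, since otherwise this model would satisfy $\Gamma_1\cup\Theta$. In both cases, $\langle I,J'\cup K^*,K\cup K^*\rangle\models\Theta$ whenever $J|_L\subseteq J'\subseteq K$, because $\Theta$ is factual. This gives (W3). ∎

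In particular, $\equiv_\emptyset$ is *answer-set equivalence*: the two theories have the same answer sets on every universe.

### 2.3 Prefix Classes

A *prefix set* is a non-empty set $W$ of words over $\{\exists,\forall\}$ that is closed under deleting letters. The class $[W]$ consists of the finite sets of prenex sentences with prefixes in $W$. We list only generators of $W$. For instance, a theory in $[\exists^*,\forall]$ consists of existential sentences and of universal sentences with one variable.

Completeness refers to computable many-one reductions. Second-order logic always has its standard semantics.

## 3 Upper Bounds by Small Countermodels

In this section $L$ is arbitrary and is part of the input. Conditions (W1) and (W2) are first-order, and (W3) is second-order. Hence $\equiv_L$ always reduces to second-order validity. Better bounds come from simplifying (W3).

### 3.1 Theories without the Prefix $\forall\exists$

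**Proposition 1.**

(a) *In $[\exists^*\forall^*]$, with function symbols allowed, every pair that has a witness has a countable one, and $\equiv_L$ is in $\Pi^1_1$.*

(b) *For function-free theories in $[\exists^*\forall]$, and for arbitrary theories in $[\exists^*]$, the witnesses are the models of a first-order sentence computable from the input. Hence $\equiv_L$ is in $\Sigma^0_1$.*

*Proof.* Write $\Gamma_1$ as one sentence $\exists\bar z\,\forall\bar x\,\theta(\bar z,\bar x)$ with $\theta$ quantifier-free. For $\alpha\in K\setminus J|_L$, call $J'$ *$\alpha$-admissible* if $J|_L\subseteq J'\subseteq K\setminus\{\alpha\}$. Then (W3) says that, for all $\bar c$ and $\alpha$, no $\alpha$-admissible set satisfies all instances $\theta(\bar c,\bar e)$.

With $I$ and $K$ fixed, each instance is a Boolean condition on the membership of finitely many atoms in $J'$. Let $\beta_n(\bar c,\alpha)$ say that some $n$ instances, not necessarily distinct, are not jointly satisfied by any $\alpha$-admissible set. For each predicate of $\alpha$, this is a first-order formula in $\bar c$ and the arguments of $\alpha$, computable from $n$. By propositional compactness, (W3) is equivalent to

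$$\text{for all }\bar c\text{ and all }\alpha\in K\setminus J|_L\text{ there is an }n\text{ with }\beta_n(\bar c,\alpha).\tag{1}$$

Condition (1) passes to elementary substructures, so countable witnesses suffice. For structures on a subset of $\mathbb N$, it is arithmetical in the structure. The existence of a witness is therefore $\Sigma^1_1$, which proves (a).

For (b), it suffices to bound $n$ in (1). In $[\exists^*]$ there is only one instance. In the function-free class $[\exists^*\forall]$, we may take $\bar x$ to be a single variable. Different instances then share only atoms whose arguments are among $\bar c$ and the values of constants. Let $m$ be a computable bound on the number of these atoms. If some admissible choice of their truth values extends to each instance separately, then it extends to all instances at once. Otherwise, each of the at most $2^m$ admissible choices is refuted by a single instance. So $n=2^m$ suffices. ∎

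### 3.2 Two Decidable Classes

Let the signature be function-free, let $M=\langle I,J,K\rangle$, and let $C$ be the set of values of the constants. The *support* of an atom is the set of its arguments outside $C$. For distinct $e_1,\dots,e_n\notin C$, the *type* $\mathrm{tp}(e_1,\dots,e_n)$ records which atoms with support contained in $\{e_1,\dots,e_n\}$ belong to $J$ and which to $K$. In a type, each $e_i$ is replaced by a placeholder $i$.

**Proposition 2.** *If a pair of function-free theories in $[\exists^*,\forall]$ has a witness, then it has one of computably bounded finite size.*

*Proof.* Let $M$ be a witness. Let $B$ contain $C$, one element of each realized type $\mathrm{tp}(e)$, and values for the existential variables in (W1). If the second alternative of (W2) holds, add values for its existential variables and the arguments of one atom of $K\setminus J$. If a universal sentence of $\Gamma_2$ is false in $\langle I,K\rangle$, add a counterexample to it. The restriction of $M$ to $B$ then satisfies (W1) and (W2).

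Suppose that $J'$ violates (W3) in this restriction. Extend $J'$ to $M$ as follows. For $e\notin B$, choose $e'\in B$ of the same type, and copy the atoms of $J'$ with support $\{e'\}$ to $e$. Decide all remaining atoms as in $K$. The existential sentences of $\Gamma_1$ still hold, because nothing changed on $B$. The universal ones hold at $e$ because they hold at $e'$. So (W3) fails in $M$, a contradiction. ∎

With two universal variables, we replace the witness by a random structure. The method goes back to the treatment of the Gödel class by Gurevich and Shelah (1983), and kings are used as in Grädel et al. (1997). What has to be shown here is that the random structure also satisfies the second-order condition (W3).

**Proposition 3.** *If a pair of function-free theories in $[\forall\forall]$ has a witness, then it has one of computably bounded finite size.*

*Proof.* Let $M=\langle I,J,K\rangle$ be a witness. All atoms in an instance of a two-variable matrix have their supports within one set of at most two elements. Call an atom *wide* if its support has at least three elements. A wide atom of $K$ belongs to $J$, since otherwise removing it from $K$ would violate (W3).

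An element outside $C$ is a *king* if no other element has its type, and a *pawn* otherwise. The number of kings is bounded in terms of the signature, so we may assume that there are pawns. The *class* of a pawn $e$ consists of $\mathrm{tp}(e)$ and the types $\mathrm{tp}(e,c)$ for all kings $c$.

For realized classes $t,t'$, let $T(t,t')$ be the set of types $\mathrm{tp}(e,e')$ of distinct pawns whose one-element types are those prescribed by $t$ and $t'$. This set is non-empty, since the type of a pawn is realized at least twice.

*The structure $N$.* Its universe consists of $C$, the kings, and a set $N_t$ of $k^2$ new pawns for each realized class $t$. It has no wide atoms. Apart from that, it agrees with $M$ on $C$ and the kings, and the members of $N_t$ have class $t$. Each unordered pair of new pawns, of classes $t$ and $t'$, receives a type from $T(t,t')$ uniformly and independently at random.

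Given a set $J'$ of atoms, the *value* of a pawn $b$ is the set of atoms in $J'$ with support $\{b\}$ or $\{b,c\}$ for a king $c$, with $b$ replaced by a placeholder. Let $d$ bound the number of possible values, and let $q$ bound the number of types of pairs. We require the following for all $t,t'$ and all $\tau\in T(t,t')$:

- (E1) For disjoint $k$-element sets $X\subseteq N_t$ and $X'\subseteq N_{t'}$, some pair in $X\times X'$ has type $\tau$.
- (E2) For each $a\in N_t$, at least $2kd$ elements $b\in N_{t'}$ satisfy $\mathrm{tp}(a,b)=\tau$.

There are $e^{O(k\log k)}$ instances of (E1), and each fails with probability at most $(1-1/q)^{k^2}$. There are $O(k^2)$ instances of (E2). In each of them the expected number of suitable $b$ is at least $(k^2-1)/q$, so it fails with probability $e^{-\Omega(k^2)}$ by Chernoff's bound. All constants are computable from the signature. Hence, for a computable $k$, we can fix an $N$ that satisfies (E1) and (E2).

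The structures $M$ and $N$ realize the same types of at most two elements. As no atom of $K\setminus J$ is wide, $N$ satisfies (W1) and (W2).

*Condition (W3).* Suppose that $J'$ violates (W3) in $N$. Call an atom *missing* if it is in the $K$-part of $N$ but not in $J'$. We construct a set $J''$ that violates (W3) in $M$.

Assume first that the support of every missing atom consists of two pawns. Take one such support $\{b,b'\}$ and pawns $e,e'$ of $M$ with $\mathrm{tp}(e,e')=\mathrm{tp}(b,b')$. Obtain $J''$ from $K$ by removing the copies, at $e,e'$, of the missing atoms with this support. The instances of $\Gamma_1$ at $e,e'$ hold because those at $b,b'$ do. All other instances hold by (W1).

Otherwise, there are a pawn $a$ of $N$ and a missing atom whose support contains no pawn other than $a$. Define $J''$ as follows.

1. It contains all wide atoms of $K$. On the other atoms over $C$ and the kings, it agrees with $J'$.
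2. Choose a pawn $a'$ of $M$ in the class of $a$, and give it the value of $a$.
3. Let $e\ne a'$ be a pawn of $M$, of class $t$. By (E2), there is a set $X_e\subseteq N_t$ of $2k$ pawns $b$ that have the same value and satisfy $\mathrm{tp}(a,b)=\mathrm{tp}(a',e)$. Give $e$ this value, and copy the atoms with support $\{a',e\}$ from one such pair $(a,b)$.
4. Let $e,e'$ be distinct pawns other than $a'$. Choose disjoint $k$-element subsets of $X_e$ and $X_{e'}$. By (E1), they contain a pair $(b,b')$ of type $\mathrm{tp}(e,e')$. Copy the atoms with support $\{e,e'\}$ from this pair.

Every tuple of at most two elements of $M$ outside $C$ now has the same type, and the same atoms in $J''$, as some tuple of $N$ has with respect to $J'$. Hence $J|_L\subseteq J''\subseteq K$ and $\langle I,J'',K\rangle\models\Gamma_1$. By steps 1 and 2, $J''\neq K$. Both cases contradict (W3) for $M$. ∎

Propositions 2 and 3 make $\equiv_L$ decidable on the two classes, by exhaustive search.

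## 4 Lower Bounds by Colouring Tests

In Sections 4 and 5, $L$ contains all predicates.

### 4.1 From Tests to Theories

We first reduce the construction of theories to a task in classical logic. Let $\sigma$ be a signature. *Colours* are additional predicates of arity zero or one. Let $\Psi$ be a finite set of prenex sentences over $\sigma$ and the colours. A *solution* of $\Psi$ on a $\sigma$-structure is an interpretation of the colours that satisfies $\Psi$ classically. It is *non-zero* if some colour atom is true. We call $\Psi$ *homogeneous* if each of its matrices becomes a propositional tautology when all colour atoms are replaced by $\bot$.

**Definition 3.** A *test* is a pair $(\Phi,\Psi)$, where $\Phi$ is a finite set of prenex $\sigma$-sentences and $\Psi$ is homogeneous. A $\sigma$-structure *passes* the test if it satisfies $\Phi$ and $\Psi$ has no non-zero solution on it. The test is *in $[W]$* if $\Phi\cup\Psi$ is.

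Any finite set $O$ of prenex sentences with unary colours can be added to a test as an *obstruction*. To do so, rename its colours apart from those of the test and take a new nullary colour $f$, its *flag*. Replace each matrix $\psi$ of $O$ by $f\to\psi$. Add the resulting sentences to $\Psi$, together with $\forall x\,(A(x)\to f)$ for each colour $A$ of $O$. A structure passes the new test iff it passes the old one and $O$ has no solution on it.

We translate a test into a theory $\Gamma(\Phi,\Psi)$ by a variant of the saturation technique of Eiter and Gottlob (1995). The theory uses *auxiliary* predicates: a nullary $s$, and a predicate $\bar A$ for each colour $A$. Put the matrices of $\Psi$ in conjunctive normal form, without tautologous clauses. By homogeneity, each clause can be written as

$$\beta\wedge A_1\wedge\dots\wedge A_m\to A'_1\vee\dots\vee A'_n\qquad(m\geq1),$$

where $\beta$ is a conjunction of $\sigma$-literals and the $A_i,A_j'$ are colour atoms. Replace the clause by

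$$s\wedge\neg\neg\beta\wedge\bar A'_1\wedge\dots\wedge\bar A'_n\to\bar A_1\vee\dots\vee\bar A_m.\tag{2}$$

Then $\Gamma(\Phi,\Psi)$ consists of

- the sentences of $\Psi$, with their clauses replaced in this way;
- the sentences of $\Phi$, with their matrices doubly negated;
- $\neg\neg s$, and the universal closures of $\neg\neg\bar A$ and $\bar A\to s$ for each colour $A$.

Put $\Gamma^s(\Phi,\Psi)=\Gamma(\Phi,\Psi)\cup\{s\}$. If the test is in $[W]$ and $\forall\in W$, both theories are in $[W]$.

**Lemma 2.** *A universe separates $\Gamma^s(\Phi,\Psi)$ and $\Gamma(\Phi,\Psi)$ iff it carries a structure that passes $(\Phi,\Psi)$.*

*Proof.* The classical models of either theory are those $\langle I,K\rangle$ that contain all auxiliary atoms and whose $\sigma$-part $\mathfrak A$ satisfies $\Phi$. Note that (2) is true in them because $m\ge1$. For such $K$, we have $\langle I,J,K\rangle\models\Gamma$ iff one of the following holds:

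- (i) $J$ contains no auxiliary atom;
- (ii) $s\in J$, and making a colour atom $A$ true exactly when $\bar A\notin J$ gives a solution of $\Psi$ on $\mathfrak A$.

Indeed, when $s\in J$, formula (2) expresses the contrapositive of the original clause. The models of $\Gamma^s$ are those of kind (ii). The $\sigma$-part of $J$ is unconstrained in both theories.

Every model of $\Gamma^s$ is a model of $\Gamma$, so there is no witness for $(\Gamma,\Gamma^s)$. A witness for $(\Gamma^s,\Gamma)$ must be of kind (i). Then (W3) excludes non-zero solutions, so $\mathfrak A$ passes. Conversely, if $\mathfrak A$ passes, taking for $J$ the $\sigma$-part of $K$ gives a witness. ∎

An existential quantifier in an obstruction acts universally on the structures that pass. Colours allow such quantifiers in different sentences to cooperate.

**Lemma 3.** *Let $\phi=\forall x_1\dots x_n\,\neg\Lambda$, where $n\geq2$ and $\Lambda$ is a conjunction of literals with at most two variables each. There are obstructions in $[\exists,\forall\forall]$ and in $[\exists\forall]$ that have a solution exactly on the structures where $\phi$ is false.*

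*Proof.* For $i\ne j$, let $\Lambda_{ij}(x_i,x_j)$ collect the literals with variables among $x_i,x_j$. The first obstruction consists of

$$\exists x\,A_i(x)\quad(i\le n),\qquad\forall x\forall y\,\big(A_i(x)\wedge A_j(y)\to\Lambda_{ij}(x,y)\big)\quad(i\ne j).$$

The second consists of

$$\exists x\forall y\,\Big(A_i(x)\wedge\bigwedge_{j\neq i}\big(A_j(y)\to\Lambda_{ij}(x,y)\big)\Big)\quad(i\le n).$$

In a solution of either, the values of the $n$ existential variables satisfy $\Lambda$. Conversely, if $(a_1,\dots,a_n)$ satisfies $\Lambda$, put $A_i=\{a_i\}$. ∎

### 4.2 The Two Intermediate Degrees

A *domino system* consists of a finite set of tiles, horizontal and vertical matching relations $H$ and $V$, and a distinguished tile $t_0$. We use three known results.

- Existence of a tiling of $\mathbb N^2$ is $\Pi^0_1$-complete (Berger 1966).
- Existence of a doubly periodic tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972).
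- Existence of a *recurrent* tiling, in which $t_0$ occurs infinitely often in the first row, is $\Sigma^1_1$-complete (Harel 1986).

**Proposition 4.** *Uniform equivalence of function-free theories is $\Sigma^0_1$-hard on $[\exists\forall]$, and $\Pi^1_1$-hard on $[\forall\forall\forall]$ and on $[\exists,\forall\forall]$. Restricted to finite universes, it is $\Pi^0_1$-hard on all three classes.*

*Proof.* Take binary predicates $E$ and $T_t$, one for each tile $t$. Let $\Phi$ consist of the universal closures of

$$\bigvee_tT_t(x,y),$$
$$\neg\big(E(x,z)\wedge T_t(x,y)\wedge T_{t'}(z,y)\big)\quad\text{for }(t,t')\notin H,$$
$$\neg\big(E(y,z)\wedge T_t(x,y)\wedge T_{t'}(x,z)\big)\quad\text{for }(t,t')\notin V.$$

In a model of $\Phi$, choose for each pair $(a,b)$ a tile $t$ with $T_t(a,b)$, taking $t_0$ whenever possible. Every infinite $E$-walk $a_0,a_1,\dots$ yields a tiling, in which position $(i,j)$ receives the tile of $(a_i,a_j)$.

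The *plain test* consists of $\Phi$ and $\Psi=\{\forall x\forall y\,\neg(S(x)\wedge E(x,y))\}$, with colour $S$. A model of $\Phi$ passes it iff every element has an $E$-successor. A passing structure thus yields a tiling. A finite one contains an $E$-cycle, and so yields a doubly periodic tiling. Conversely, a tiling gives a passing structure on $\mathbb N$ with $E$ the successor relation. A doubly periodic tiling gives one on a finite cycle.

The *recurrent test* has two more unary predicates $R,Z$ in $\sigma$. Add $\forall x\forall y\,(R(x)\wedge Z(y)\to T_{t_0}(x,y))$ to $\Phi$. Let $\Psi$ consist of

$$\forall x\forall y\,\big(S(x)\wedge E(x,y)\to S(y)\wedge\neg R(y)\big),$$

and add the obstruction $\{\forall x\,\neg Z(x)\}$. The largest solution for $S$ is the set of elements from which no walk of positive length reaches $R$. So in a passing structure, some walk starts in $Z$ and visits $R$ infinitely often. It yields a recurrent tiling. Conversely, a recurrent tiling gives a passing structure on $\mathbb N$, with $Z=\{0\}$ and $R$ the positions of $t_0$ in the first row.

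Both tests are in $[\forall\forall\forall]$. By Lemma 3, we may replace the sentences of $\Phi$ by obstructions, which puts both tests in $[\exists,\forall\forall]$. The same lemma puts the plain test in $[\exists\forall]$, if we also replace its $\Psi$ by the obstruction $\{\exists x\forall y\,\neg E(x,y)\}$. Lemma 2 now gives all claims. ∎

### 4.3 The Prefix $\forall\exists$

We begin with the standard reduction of second-order logic to one power-set condition, due to Hintikka (1955); see also Väänänen (2001). Let $\xi$ be a second-order sentence. For questions of satisfiability, we may assume that it has no free symbols and that all its second-order variables are relation variables of one arity $r\geq1$.

Let the first-order sentence $\chi$ say that $U$ and $B$ are disjoint non-empty sets, that a relation of arity $r+1$ is a bijection $\bar x\mapsto\langle\bar x\rangle$ from $U^r$ onto $B$, and that $\xi^*$ holds. Here $\xi^*$ arises from $\xi$ by restricting its first-order quantifiers to $U$, replacing each relation variable $X$ by an unrestricted individual variable $a_X$, and replacing $X(\bar x)$ by $E(\langle\bar x\rangle,a_X)$, written out relationally.

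An element $a$ *codes* the set $\{b\in B\mid E(b,a)\}$. A structure is *full* if every subset of $B$ is coded. In a full model of $\chi$, the set $U$ is a model of $\xi$. Conversely, a model $U$ of $\xi$ gives a full model of $\chi$ on the disjoint union of $U$, $U^r$, and the power set of $U^r$.

It remains to express both $\chi$ and fullness with the prefix $\forall\exists$.

**Proposition 5.** *From $\xi$ one can compute a function-free test in $[\forall\exists]$ with the following properties. The universe of every passing structure has a subset that is a model of $\xi$. If $\xi$ has a (finite) model, then some (finite) structure passes.*

*Proof.* By introducing a relation symbol for each subformula, turn $\chi$ into a conjunction of sentences $\forall a_1\dots a_n\,\delta$. Each $\delta$ is a Boolean combination of *basic formulas* of the forms

$$a_i=a_j,\qquad R(a_{i_1},\dots,a_{i_m}),\qquad\exists y\,R(a_{i_1},\dots,a_{i_m},y).$$

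Let $k\ge2$ bound the arities of the relation symbols. The signature $\sigma$ has binary predicates $F_1,\dots,F_k$, a unary predicate $D$, and a unary predicate $\hat R$ for each relation symbol $R$. Let

$$\Phi=\{\forall x\exists y\,(F_i(x,y)\wedge D(y))\mid i\le k\}.$$

We start with an empty $\Psi$ and add five groups of obstructions. Each group is analysed on the structures that pass the earlier ones.

*1. Functions.* For each $i$, add the obstruction

$$\exists x\,A(x),\qquad\forall x\exists y\,\big(A(x)\to F_i(x,y)\wedge A'(y)\big),\qquad\forall x\exists y\,\big(A(x)\to F_i(x,y)\wedge\neg A'(y)\big).$$

It has a solution iff some element has two $F_i$-successors. So a structure passes iff each $F_i$ is the graph of a function $\pi_i$ into $D$.

From now on an obstruction may use the expression $A(\pi_iu)$ for a colour $A$. It stands for a new colour $A^i(u)$, together with the sentence $\forall u\exists y\,(F_i(u,y)\wedge(A^i(u)\leftrightarrow A(y)))$.

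*2. Tuples.* Add the obstruction

$$\exists x\,(D(x)\wedge A_i(x))\quad(i\le k),\qquad\forall u\,\bigvee_{i\le k}\neg A_i(\pi_iu).$$

It has a solution iff some tuple in $D^k$ is not of the form $(\pi_1u,\dots,\pi_ku)$. So a structure passes iff all tuples are represented.

From now on an obstruction can require a colour $A$ to be a *singleton* in $D$, by the sentences

$$\exists x\,A(x),\qquad\forall x\,(A(x)\to D(x)),\qquad\forall u\exists y\,\big(A(\pi_1u)\wedge A(\pi_2u)\to F_1(u,y)\wedge F_2(u,y)\big).$$

*3. Relations.* For each $R$, of arity $m$, add the obstruction that requires singletons $A_1,\dots,A_m$ with

$$\exists u\,\Big(\hat R(u)\wedge\bigwedge_{i\le m}A_i(\pi_iu)\Big),\qquad\exists u\,\Big(\neg\hat R(u)\wedge\bigwedge_{i\le m}A_i(\pi_iu)\Big).$$

A structure passes iff $\hat R(u)$ depends only on $(\pi_1u,\dots,\pi_mu)$. Declaring $R(\pi_1u,\dots,\pi_mu)$ true iff $\hat R(u)$ then defines a structure $\mathfrak D$ on $D$.

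*4. The sentence $\chi$.* Represent $a_1,\dots,a_n$ by singletons $A_1,\dots,A_n$. The formula $a_i=a_j$ is expressed by $\exists x\,(A_i(x)\wedge A_j(x))$. The other two kinds of basic formula are both expressed by

$$\exists u\,\Big(\hat R(u)\wedge\bigwedge_{l\le m}A_{i_l}(\pi_lu)\Big).$$

Negated basic formulas are thus expressed with the prefix $\forall$. For each conjunct $\forall\bar a\,\delta$, and each disjunct of a disjunctive normal form of $\neg\delta$, add the obstruction that requires singletons satisfying this disjunct. A structure passes iff $\mathfrak D\models\chi$.

*5. Fullness.* With a colour $X$, add the obstruction

$$\forall x\exists u\,\Big(D(x)\to F_2(u,x)\wedge\hat B(u)\wedge\big(X(\pi_1u)\leftrightarrow\neg\hat E(u)\big)\Big).$$

It says that $X\cap B$ differs from the set coded by $x$, for every $x\in D$. So a structure passes iff $\mathfrak D$ is full.

A passing structure therefore determines a full model of $\chi$ on a subset of its universe. Conversely, a full model with domain $D$ gives a passing structure on the disjoint union of $D$ and $D^k$. There $\pi_i$ is the identity on $D$ and the $i$-th projection on $D^k$, and $\hat R$ is defined from $R$ as in step 3. ∎

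### 4.4 The Classification

**Theorem 1.** *Let $W$ be a prefix set. On the function-free theories in $[W]$, uniform equivalence is*

1. *many-one equivalent to second-order validity, if $\forall\exists\in W$;*
2. *$\Pi^1_1$-complete, if $\forall\exists\notin W$ and $W$ contains $\forall\forall\forall$ or both $\exists$ and $\forall\forall$;*
3. *$\Sigma^0_1$-complete, if $W$ contains $\exists\forall$ but neither $\forall\exists$ nor $\forall\forall$;*
4. *decidable otherwise, that is, if $[W]\subseteq[\exists^*,\forall]$ or $[W]\subseteq[\forall\forall]$.*

*The lower bounds need neither equality nor constants, and only predicates of arity at most two. If only finite universes are admitted, the relation is unchanged in case 4 and is $\Pi^0_1$-complete in the other cases.*

*Proof.* If $\forall\exists\notin W$, then $[W]\subseteq[\exists^*\forall^*]$. Suppose that case 2 does not apply either. If $\forall\forall\in W$, then $[W]=[\forall\forall]$. Otherwise $[W]\subseteq[\exists^*\forall]$, and if also $\exists\forall\notin W$, then $[W]\subseteq[\exists^*,\forall]$. So the cases are exhaustive.

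The upper bounds were shown in Section 3. The lower bounds in cases 2 and 3 are Proposition 4. In case 1, Lemma 2 and Proposition 5 give two theories that are uniformly equivalent iff $\xi$ is unsatisfiable.

On finite universes, non-equivalence is recursively enumerable by Lemma 1. Hardness follows from Proposition 4 in cases 2 and 3. In case 1, it follows from Proposition 5 and Trakhtenbrot's theorem that finite satisfiability of first-order sentences is $\Sigma^0_1$-complete. In case 4, finite universes suffice by Propositions 2 and 3. ∎

The theorems of an effective calculus form a recursively enumerable set. This gives the following consequence.

**Corollary 1.** *Uniform equivalence on the function-free theories in $[W]$ has a sound and complete effective calculus iff $[W]\subseteq[\exists^*\forall]$ or $[W]\subseteq[\forall\forall]$. For no other prefix class can it be reduced effectively to provability in an effectively axiomatized logic.*

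**Corollary 2.**

(a) *There are two function-free theories in $[\forall\exists]$ that are uniformly equivalent iff the continuum hypothesis holds.*

(b) *Over the inequivalent function-free pairs in $[\forall\exists]$, the supremum of the least sizes of separating universes is the Löwenheim number of second-order logic, that is, the supremum of the least sizes of models of satisfiable second-order sentences.*

*Proof.* For (a), apply Proposition 5 and Lemma 2 to a sentence describing a complete ordered field with a subset that is neither countable nor equinumerous with the field. For (b), Proposition 5 gives one inequality. The other holds because being a witness is a second-order property. ∎

By contrast, strong equivalence of function-free theories with at most two quantifiers per sentence is decidable. It is QHT-equivalence, and hence an instance of validity in classical two-variable logic (Grädel et al. 1997).

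## 5 Maximal Models and Non-ground Logic Programs

A *UE-model* of a theory is a QHT-model $\langle I,J,K\rangle$ that is total, or in which $J$ is maximal among the non-total models with the same $I$ and $K$.

Uniformly equivalent theories have the same UE-models. Indeed, by Lemma 1 they have the same total models, and every non-total model of either lies below a non-total model of the other. The next result says when the converse holds.

**Theorem 2.** *For the function-free theories in a prefix class $[W]$, the following are equivalent:*

1. *Uniform equivalence is decidable.*
2. *Any two theories that are not uniformly equivalent are separated by a finite universe.*
3. *Any two theories with the same UE-models on all universes are uniformly equivalent.*

*Proof.* Theorem 1 shows that 1 implies 2. Assume 2, and suppose that two theories with the same UE-models have a finite witness. As their total models agree, the witness is a non-total model of $\Gamma_2$. It lies below a maximal one, which by (W3) is not a model of $\Gamma_1$. This contradiction proves 3.

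It remains to refute 3 in the four minimal undecidable classes. By the proof of Lemma 2, the non-total UE-models of $\Gamma^s(\Phi,\Psi)$ are of two kinds. Either $K\setminus J$ is a single $\sigma$-atom, or it represents a minimal non-zero solution of $\Psi$. It therefore suffices to find tests $(\Phi,\Psi_1)$ and $(\Phi,\Psi_2)$, with the same colours, such that

- (a) $\Psi_1$ and $\Psi_2$ have the same minimal non-zero solutions on every model of $\Phi$, and
- (b) on some model of $\Phi$, the set $\Psi_2$ has a non-zero solution and $\Psi_1$ has none.

Then $\Gamma^s(\Phi,\Psi_1)$ and $\Gamma^s(\Phi,\Psi_2)$ have the same UE-models by (a), and (b) provides a witness for them.

In $[\forall\forall\forall]$, let $\Phi$ say that $<$ is a strict partial order, and put

$$\Psi_1=\{\forall x\forall y\,\neg(S(x)\wedge x<y)\},\qquad\Psi_2=\{\forall x\forall y\,(S(x)\wedge x<y\to S(y))\}.\tag{3}$$

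For both, the minimal non-zero solutions are the singletons of maximal elements. On $(\mathbb N,<)$, only $\Psi_2$ has a non-zero solution.

Each of the other three classes has a test $(\Phi,\Psi)$ that describes the strict partial orders without maximal elements. In $[\exists,\forall\forall]$ and $[\exists\forall]$, use Lemma 3 and the successor conditions from the proof of Proposition 4. In $[\forall\exists]$, apply steps 1–4 of Proposition 5 to the order axioms, so that the order lives on $D$. With a new colour $A$, define $\Xi$ as follows:

- in $[\exists,\forall\forall]$: $\ \exists x\,A(x)$ and $\forall x\forall y\,(A(x)\wedge x<y\to A(y))$;
- in $[\exists\forall]$: $\ \exists x\forall y\,(A(x)\wedge(x<y\to A(y)))$;
- in $[\forall\exists]$: $\ \exists x\,(D(x)\wedge A(x))$ and $\forall u\,(\hat{<}(u)\wedge A(\pi_1u)\to A(\pi_2u))$.

On a passing structure, every set $\{b\mid b\geq a\}$ gives a solution of $\Xi$, and every solution contains such a set. In the third case, the colours that stand for $A(\pi_iu)$ depend monotonically on $A$. Thus $\Xi$ has solutions, but no minimal one.

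Take a new nullary colour $g$. Let $\Psi_2$ consist of

- the sentences of $\Psi$, with each matrix $\psi$ replaced by $g\vee\psi$;
- the universal closure of $g\to S$ for each colour $S$ of $\Psi$;
- the sentences obtained by adding $\Xi$ as an obstruction with flag $g$.

Let $\Psi_1=\Psi_2\cup\{\neg g\}$. Both sets are homogeneous. The solutions with $g$ false are common to both, and they are the solutions of $\Psi$. In a solution with $g$ true, all colours of $\Psi$ hold everywhere, and the remaining colours solve $\Xi$.

A solution with $g$ true is never minimal among the non-zero ones. If the structure does not pass $(\Phi,\Psi)$, a non-zero solution of $\Psi$ lies strictly below it. If the structure passes, the solution of $\Xi$ can be decreased. This proves (a), and any passing structure shows (b). ∎

A quantifier-free formula is equivalent in Here-and-There to a conjunction of rules over the same atoms, where rules may have disjunction and negation in the head (Cabalar and Ferraris 2007). Hence $[\forall^n]$ corresponds to the finite programs with at most $n$ variables per rule.

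**Corollary 3.** *Consider finite function-free programs with at most $n$ variables per rule, over arbitrary universes. For $n\le2$, uniform equivalence is decidable, finite universes suffice, and UE-models characterize it. For $n\ge3$, it is $\Pi^1_1$-complete and the other two properties fail.*

Theorem 10 of Fink (2011) characterizes uniform equivalence of finite programs, under finite added programs, by UE-models. It is presented as showing that grounding does not create infinite chains. With three variables per rule, both statements need to be restricted to finite universes. The program obtained from $\Psi_2$ in (3) has such a chain when it is grounded over $(\mathbb N,<)$. Moreover, take a domino system that has tilings but no doubly periodic one. The two programs for its plain test agree on all finite universes, but the infinite witness from Lemma 2 is a UE-model of only one of them.

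## 6 Generalization to Other Equivalences and Signatures

### 6.1 Answer-Set Equivalence

When no facts may be added, one of the four degrees disappears.

**Theorem 3.** *On the function-free theories in $[W]$, answer-set equivalence is many-one equivalent to second-order validity in case 1 of Theorem 1, $\Pi^1_1$-complete in case 2, and decidable in cases 3 and 4. The same holds for the problem whether a theory has no answer set.*

*Proof.* The second problem is the special case $\Gamma_2=\{\bot\}$ of the first. Section 3, with $L=\emptyset$, gives the upper bounds except in case 3.

In case 3, take a witness and a tuple $\bar c$ with $\langle I,K\rangle\models\forall x\,\theta(\bar c,x)$, as in Proposition 1. Let $C'$ consist of $\bar c$ and the values of the constants. No atom of $K$ has two distinct arguments outside $C'$, since removing it would violate (W3). So every permutation of the elements outside $C'$ that preserves their types over $C'$ is an automorphism. Let $r\geq1$ bound the quantifier rank of the sentence from Proposition 1(b). Keep $r$ elements of each type, or all of them if there are fewer. By the Ehrenfeucht–Fraïssé game, this preserves the sentence. Hence witnesses of computably bounded size suffice.

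For the lower bounds, we extend $\Gamma^s(\Phi,\Psi)$ so that its answer sets correspond to the passing structures. For the recurrent tests, add $\forall\bar x\,(p(\bar x)\vee\neg p(\bar x))$ for every $p\in\sigma$. For the test of Proposition 5, add this sentence for the unary $p$, and add $\forall x\exists y\,F_i(x,y)$ for all $i$. These sentences stay within the respective class.

The $\sigma$-part of an answer set passes the test, since a non-zero solution would give a non-total model. Conversely, over a passing structure the added sentences force $J$ and $K$ to agree on $\sigma$. For the $F_i$, this holds because they are graphs of functions. So there is no non-total model, and the structure gives an answer set. ∎

### 6.2 Function Symbols

With function symbols, the same four degrees occur, and the two intermediate ones are reached by shorter prefixes.

**Theorem 4.** *If function symbols and equality are allowed, uniform equivalence on $[W]$ is decidable when $W$ contains only the empty prefix. It is $\Sigma^0_1$-complete when $\exists\in W$ and $\forall\notin W$. It is $\Pi^1_1$-complete when $\forall\in W$ and $\forall\exists\notin W$. It is many-one equivalent to second-order validity when $\forall\exists\in W$.*

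*Proof.* For quantifier-free theories, (W3) implies that every atom of $K\setminus J$ is denoted by an atom of $\Gamma_1$. A witness can thus be cut down to the values of the terms and subterms in the two theories, or to one element if there are none. Function values that leave this set are redefined arbitrarily. The other upper bounds are in Section 3, and the last lower bound is in Theorem 1.

Given a domino system, let $\theta(x)$ say that $h(v(x))=v(h(x))$, that $x$ carries exactly one tile, and that this tile matches those of $h(x)$ and $v(x)$. Then $\forall x\,\theta$ is satisfiable iff there is a tiling. If there is none, $\{\exists x\,\neg\theta\}$ and the empty theory have the same QHT-models. Otherwise they have different classical models. This gives $\Sigma^0_1$-hardness on $[\exists]$.

For $[\forall]$, let $\Phi=\{\forall x\,\theta,\ Z(c),\ \forall x\,(Z(x)\to Z(h(x)))\}$ and

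$$\Psi=\{\forall x\,\big(S(x)\to Z(x)\wedge\neg T_{t_0}(x)\wedge S(h(x))\big)\}.$$

A model of $\Phi$ passes iff the forward $h$-orbit of every element of $Z$ meets $T_{t_0}$. In that case the elements $h^iv^j(c)$ carry a recurrent tiling. Conversely, a recurrent tiling passes with $Z$ as its first row. Lemma 2 gives $\Pi^1_1$-hardness. ∎

### 6.3 Relativized Hyperequivalence

Relativized hyperequivalence (Woltran 2008; Fink 2011) admits as contexts the theories $\Theta$ whose positive occurrences of predicates are from a set $L^+$, and whose negative occurrences are from a set $L^-$. Strong equivalence is the case where both sets contain all predicates. We use only that the empty theory is a context, and the following property (Fink 2011, Proposition 8):

> If $\langle I,J,K\rangle\models\Theta$, $J'\subseteq K$, $J|_{L^+}\subseteq J'$, and $J'|_{L^-}\subseteq J$, then $\langle I,J',K\rangle\models\Theta$.

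**Proposition 6.** *If some predicate $p$ of positive arity lies outside $L^+\cap L^-$, then second-order validity reduces to relativized hyperequivalence of finite function-free theories with unrestricted prefixes.*

*Proof.* Take $\chi$ as in Section 4.3, not containing $p$. Put $g=\forall\bar x\,p(\bar x)$, and write $p(y)$ for $p(y,\dots,y)$. Let

$$\nu=\forall x\exists y\,\Big(B(y)\wedge\big((\neg E(y,x)\wedge p(y))\vee(E(y,x)\wedge(p(y)\to g))\big)\Big).$$

Both theories contain $\neg\neg\chi$, $\neg\neg g$, and the law of excluded middle for each predicate of $\chi$. In addition, $\Gamma_1$ contains $g\vee\nu$, and $\Gamma_2$ contains $g\vee\nu\vee\forall\bar x\,(p(\bar x)\to g)$.

Suppose that the common sentences hold and that $J$ lacks some $p$-atom. Then $\nu$ says that $\{b\in B\mid p(b)\in J\}$ is not coded, and the third disjunct says that $J$ has no $p$-atom. A full model of $\chi$ therefore gives an answer set of $\Gamma_1$ that is not one of $\Gamma_2$.

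Now assume that $\chi$ has no full model, and let $\Theta$ be a context. Every model of $\Gamma_1$ is a model of $\Gamma_2$, and the other models of $\Gamma_2$ have no $p$-atom in $J$. Let $\langle I,J,K\rangle$ be such a model of $\Gamma_2\cup\Theta$, and let $X\subseteq B$ be a set that is not coded.

If $p\notin L^-$, obtain $J'$ from $J$ by adding the atoms $p(b)$ with $b\in X$. Otherwise $p\notin L^+$, and we obtain $J'$ from $K$ by removing all other $p$-atoms. By the property above, applied to $J$ or to $K$, the interpretation $\langle I,J',K\rangle$ satisfies $\Theta$. It satisfies $\Gamma_1$, and it is non-total because $B$ is not the whole universe. Hence $\Gamma_1\cup\Theta$ and $\Gamma_2\cup\Theta$ have the same answer sets. ∎

## 7 Conclusion

The closest earlier results on uniform equivalence are the undecidability theorems of Eiter et al. (2005; 2007a). They concern finite sets of facts under Herbrand semantics, where the problem is in $\Pi^0_1$. Zhang and Ying (2010) identified decidable and undecidable first-order fragments for the existence of stable models. Theorem 3 addresses that question for finite sets of sentences, with exact degrees.

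High undecidability is known in neighbouring settings. Marek et al. (1994) showed that the existence of Herbrand stable models is $\Sigma^1_1$-complete for programs with function symbols, and the $\Pi^1_1$ case of Theorem 4 is in that tradition. Schlipf (1987) placed circumscription over countable structures at the second level of the analytical hierarchy, and showed that formula circumscription can depend on set theory. Grädel et al. (1999) proved undecidability for several extensions of two-variable logic, and Di Stefano et al. (2025) did so for minimal models in weak description logics. Proposition 5 shows that, under answer-set semantics, sentences with the two quantifiers $\forall\exists$ already encode all of second-order logic.

For the first-order framework of Fink (2011), the results are twofold. Maximal models cannot replace his countermodels outside the two decidable classes, even for finite function-free theories. On the other hand, an effective logic for uniform equivalence of such theories can be complete only on the prefix classes within $[\exists^*\forall]$ or $[\forall\forall]$.

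Several questions remain open. We have not determined the exact complexity of the two decidable classes. Our lower bounds use several sentences and unboundedly many predicates, so the classifications for single sentences and for bounded vocabularies may differ. For relativized hyperequivalence with arbitrary $L^+$ and $L^-$, we have proved hardness only without prefix restrictions.
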